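# Differential games with asymmetric information on the dynamics and an observed trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-player zero-sum differential game, without Isaacs' condition, whose dynamics and cost depend on one of finitely many scenarios. Both players have private information on the scenario. They keep their controls constant on the intervals of a common partition. They observe the trajectory as well as the controls, so one pair of controls may reveal the scenario at once.

We make two assumptions. Whether a pair of controls distinguishes two scenarios does not depend on the state, and this relation between the controls has Grothendieck's double limit property. The second assumption holds when the dynamics is analytic in the controls. We prove that the game has a limit value as the mesh tends to zero. It is the unique dual solution of a new Hamilton–Jacobi–Isaacs system, in which each player may use only the mixed controls that deter his opponent from provoking a revelation. Neither assumption can be dropped, and the limit is in general not the value in relaxed controls.

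The same theorem yields the existence and a characterization of the limit value of absorbing games with incomplete information on both sides. Here states and types are finite in number, action sets are compact, the data are continuous, and transitions do not depend on the types.

**Key words.** zero-sum differential game; asymmetric information; observed trajectory; dual viscosity solution; absorbing game; double limit property

## 1 Introduction

Two players steer the system
$$\frac{dX_s}{ds}=f_k(X_s,u_s,v_s),\qquad s\in[t,T],\tag{1.1}$$
with controls in compact metric spaces $U$ and $V$. Player 1 minimizes the expectation of $g_k(X_T)$ and Player 2 maximizes it. The *scenario* $k$ belongs to a finite set $K$. Isaacs' condition is not assumed. The rules are as follows.

- The scenario is drawn from a known prior. Player 1 is told a type $i(k)\in I$ and Player 2 a type $j(k)\in J$. The types may be correlated, and together they need not determine $k$.
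- At each date of a partition of $[t,T]$, the players choose their controls simultaneously and at random. They keep them until the next date.
- Both players observe the past controls *and the past trajectory*.

We ask whether this game has a limit value as the mesh tends to zero, and which equation this value solves.

Games with asymmetric information go back to Aumann and Maschler [1] and Mertens and Zamir [14]. Cardaliaguet [4] solved their differential version by means of dual viscosity solutions, building on De Meyer's dual game [8]. Oliu-Barton [15] treated correlated types. Buckdahn, Quincampoix, Rainer and Xu [3] removed Isaacs' condition by randomizing along a partition, as had been done in [2] under complete information.

In [15] and in the last section of [3] the dynamics depends on the scenario, but the players see only the controls. One can then follow all candidate trajectories together and return to a game with known dynamics. This reduction fails when the players see where the system goes. A pair $(u,v)$ for which two scenarios give different velocities separates them at once, however briefly it is played. A control used with a probability of the order of the mesh thus has an effect of order one. This does not happen in the games with vanishing stage duration of [6, 19], where jumps occur at bounded rates. Public revelation in differential games has been studied by Wu [20], under Isaacs' condition and with a signal triggered by the state.

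In repeated games the phenomenon is classical. Kohlberg and Zamir [12] reduced symmetric information with public signals to absorbing games [11]. Absorbing games with complete information were later treated with compact action sets [17], and by a continuous-time method [5]. Private information proved much harder. After Sorin's example [18], Rosenberg [16] obtained the limit value when one player is informed. Ziliotto [22] obtained it when both are, for finite action sets, through a semi-algebraic approximation. We know of no characterization of that limit.

Our assumptions concern the sets
$$Z_{kl}=\{(u,v)\in U\times V:\ f_k(x,u,v)=f_l(x,u,v)\},\qquad k,l\in K.$$

**(H1)** $Z_{kl}$ does not depend on $x$.

**(H2)** The indicator of $Z_{kl}$ has the double limit property (Definition 2.1).

Both hold, for example, for unknown actuators, $f_k=F(x)+B_ku+C_kv$, with arbitrary compact control sets. Given (H1), condition (H2) holds whenever the $f_k$ are analytic in $(u,v)$.

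Under (H1) and (H2) we prove that the limit value exists (Theorem 7.1). To describe it, let $W_S(t,x,p,q)$ be the limit value when the set of scenarios compatible with the trajectory is $S$ and the types have weights $p$ and $q$. A pair $(u,v)$ cuts $S$ into classes $S'$ of indistinguishable scenarios, and we put $W_S^{uv}=\sum_{S'}W_{S'}$. Then $(W_S)$ is the unique family that has the right terminal data, is invariant under a stage of zero duration, and solves in a dual sense
$$\frac{\partial W_S}{\partial t}+\min_{\mu\in\mathcal M}\max_{\nu\in\mathcal N}\iint f_S(x,u,v)\,\mu(du)\,\nu(dv)\cdot D_xW_S=0.\tag{1.2}$$
Here $f_S$ is the velocity common to $S$ on the pairs that reveal nothing. Formally,
$$\mathcal M=\Big\{\mu:\ \int W_S^{uv}(t,x,p,q')\,\mu(du)\le D_qW_S(t,x,p,q)\cdot q'\ \text{ for all }v,q'\Big\},$$
and $\mathcal N$ is defined symmetrically. Against a mixed control in $\mathcal M$, no type of Player 2 gains by provoking a revelation. So the Hamiltonian depends on the solution, and it does so nonlocally in $(p,q)$. When nothing can be revealed, (1.2) is the equation of [3].

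If $U$ and $V$ are finite and the $f_k$ are analytic in $x$, we obtain convergence for almost every initial state without (H1) (Corollary 7.1). We also extend Ziliotto's theorem on the limit value to compact action sets with continuous data, and we characterize that limit (Theorem 8.1).

The proof combines three known ideas. The first is to test the equation only at extreme or exposed points [9, 13, 17]. The second is to restrict the players to strategies that are optimal in the game of zero duration [11, 17]. The third is to derive minimax theorems from the double limit property [10, 21]. The new ingredients are the notion of solution in Section 5 and its comparison principle.

Section 2 sets up a slightly more general game. Section 3 collects the convexity and minimax tools, and Section 4 proves the dynamic programming principle. In Section 5 we define dual solutions and obtain a supersolution and a subsolution from the lower and upper limits of the values. Section 6 contains the comparison principle and the main theorem. Section 7 returns to (1.1) and gives three examples. Section 8 treats absorbing games.

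## 2 Setting of the game

We write $\Delta(I)$ for the simplex of probabilities on $I$. Vectors are identified with linear forms: if $w$ is a function on $\Delta(J)$ and $z\in\mathbf R^J$, then $w\le z$ means that $w(q)\le z\cdot q$ for all $q$. The letter $C$ denotes constants that may change from line to line.

**Definition 2.1.** A bounded function $F:A\times B\to\mathbf R$ has the *double limit property* if
$$\lim_m\lim_nF(a_m,b_n)=\lim_n\lim_mF(a_m,b_n)$$
for all sequences for which all these limits exist.

Continuous functions on a product of compact metric spaces have this property. A diagonal extraction shows that it is preserved by sums and products.

We record what has become public in a *mode*. The following data are fixed until the end of Section 6.

- A finite partially ordered set $E$ of modes. Each $e\in E$ comes with a nonempty set $K_e\subset K$ of possible scenarios.
- Functions $\rho_{ee'}:U\times V\to[0,1]$ with the double limit property. They vanish identically unless $e'\ge e$ and $K_{e'}\subset K_e$. They satisfy $\sum_{e':\,k\in K_{e'}}\rho_{ee'}=1$ for every $k\in K_e$.
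- Bounded continuous maps $f_e:\mathbf R^d\times U\times V\to\mathbf R^d$, Lipschitz in $x$ uniformly in $(u,v)$.
- Lipschitz functions $g_k:\mathbf R^d\to\mathbf R$.

For (1.1), the mode will be the set of scenarios compatible with the trajectory. We put $r_e=1-\rho_{ee}$, which is the probability of leaving $e$. Then
$$\rho_{ee'}\le r_e\qquad\text{for }e'\ne e.\tag{2.1}$$
Let $\xi_h^{e}(x,u,v)$ be the position at time $h$ of the solution of $\dot X=f_e(X,u,v)$ starting from $x$.

Let $\pi=\{t=t_0<\dots<t_N=T\}$ be a partition, with mesh $|\pi|$. Suppose that at date $t_n$ the state is $x$, the mode is $e$ and the scenario is $k\in K_e$. The players choose $u$ and $v$. The mode becomes $e'$ with probability $\rho_{ee'}(u,v)\mathbf 1_{\{k\in K_{e'}\}}$, and the state moves to $\xi^{e'}_{t_{n+1}-t_n}(x,u,v)$. Then $(u,v,e')$ is announced.

**Definition 2.2.** A *strategy* $\sigma$ of Player 1 assigns a finitely supported probability on $U$ to each type and each sequence of past announcements. Strategies $\tau$ of Player 2 are defined in the same way.

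Two strategies generate finitely many plays, so no measurability condition is needed. For $(p,q)\in\Delta(I)\times\Delta(J)$ and an initial mode $e$, the cost is
$$\mathcal J_e(t,x,\sigma,\tau,p,q)=\sum_{k\in K_e}p_{i(k)}q_{j(k)}\,\mathbf E_k^{\sigma,\tau}[g_k(X_T)].$$
The upper and lower values are
$$\overline W^\pi_e=\inf_\sigma\sup_\tau\mathcal J_e,\qquad \underline W^\pi_e=\sup_\tau\inf_\sigma\mathcal J_e.$$
At $t=T$ both are set equal to
$$G_e(x,p,q)=\sum_{k\in K_e}p_{i(k)}q_{j(k)}g_k(x).$$

**Remark 2.1.** Every prior $P$ on $K$ is covered. Take $p$ and $q$ uniform and replace $g_k$ by $|I||J|P(k)g_k$.

## 3 Convexity, conjugates and mixed controls

For a partition $\pi$ of $[0,1]$, let $\pi[t]$ be its affine image on $[t,T]$.

**Lemma 3.1.** *As functions of $(t,x,p,q)$, the upper and lower values along $\pi[t]$ satisfy*
$$|w(t,x,p,q)-w(t',x',p',q')|\le C\big(|t-t'|+|x-x'|\big)+C(1+|x|)\big(|p-p'|+|q-q'|\big),\tag{3.1}$$
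*with $C$ independent of $\pi$.*

*Proof.* The strategies and the laws of the announcements do not depend on $(t,x)$. Fix the announcements and rescale time to $[0,1]$. This multiplies the velocities by $T-t$. By Gronwall's lemma, $X_T$ is Lipschitz in $(t,x)$, uniformly in $\pi$ and in the announcements. Finally, $\mathcal J_e$ is bilinear in $(p,q)$, with coefficients bounded by $C(1+|x|)$. ∎

**Definition 3.1.** A family $w=(w_e)_{e\in E}$ of functions on $[0,T]\times\mathbf R^d\times\Delta(I)\times\Delta(J)$ is *regular* if each $w_e$ satisfies (3.1), is convex in $p$ and is concave in $q$.

We extend all such functions to $p\in\mathbf R_+^I$ and $q\in\mathbf R_+^J$ by positive homogeneity in each variable. We set
$$w_e^{uv}=\sum_{e'}\rho_{ee'}(u,v)\,w_{e'}.$$
By (2.1), for bounded $(x,p,q)$,
$$|w_e^{uv}-w_e|\le C\,r_e(u,v).\tag{3.2}$$
The Fenchel conjugates are
$$w_e^*(t,x,y,q)=\max_{p\in\Delta(I)}\{y\cdot p-w_e(t,x,p,q)\},\qquad w_e^\#(t,x,p,z)=\min_{q\in\Delta(J)}\{z\cdot q-w_e(t,x,p,q)\}.$$

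We shall use three classical facts.

**(F1)** A concave Lipschitz function on $\Delta(J)$ has the form $\min_{z\in Z}z\cdot q$. The set $Z$ is compact and convex, and is bounded in terms of the supremum norm and the Lipschitz constant.

**(F2)** Let $\sum_l\lambda_lw_l\le z$ be a finite sum, with $\lambda_l\ge0$ and $w_l$ concave and Lipschitz. Then there are vectors $z_l\ge w_l$ with $\sum_l\lambda_lz_l\le z$. This follows from (F1) and the minimax theorem.

**(F3)** Let $p=\sum_l\lambda_lp_l$ be a convex combination in $\Delta(I)$, and let $\tilde p\in\Delta(I)$. Then $\tilde p=\sum_l\lambda_l\tilde p_l$ for some $\tilde p_l\in\Delta(I)$ with $\sum_l\lambda_l|p_l-\tilde p_l|_1\le|p-\tilde p|_1$. It suffices to take $\tilde p_l=p_lQ$, where $Q$ is the transition matrix of a maximal coupling of $p$ and $\tilde p$.

Since $\rho$ may be discontinuous, the limit equation needs a larger space of mixed controls than the Borel probabilities. A *mean* on a set $A$ is a finitely additive probability defined on all its subsets. We give the means the weakest topology for which the integrals of bounded functions are continuous. They form a compact convex set in which the finitely supported probabilities are dense. Means serve only in the analysis: the players never use them. When all integrands are continuous, they can be replaced by Borel probabilities.

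**Lemma 3.2.** *Let $F:A\times B\to\mathbf R$ have the double limit property.*

(a) *For means $\alpha$ on $A$ and $\beta$ on $B$, the two iterated integrals of $F$ agree. We denote them by $F(\alpha,\beta)$.*

(b) *On any product of nonempty compact convex sets of means, $\min_\alpha\max_\beta F=\max_\beta\min_\alpha F$.*

(c) *For every mean $\alpha$ and every $\varepsilon>0$, there is a finitely supported $\alpha'$ with $\sup_b|F(\alpha,b)-F(\alpha',b)|\le\varepsilon$.*

*Proof.* Grothendieck's criterion [10] states that the double limit property is equivalent to the relative weak compactness of $\{F(a,\cdot):a\in A\}$ in $\ell^\infty(B)$. By Krein's theorem, the norm-closed convex hull $H$ of this set is weakly compact. Hence $H$ is closed under pointwise convergence, and the weak and pointwise topologies agree on it. By density, $F(\alpha,\cdot)\in H$ for every mean $\alpha$, which gives (c).

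It also follows that $\alpha\mapsto F(\alpha,\cdot)$ is weakly continuous. So both iterated integrals are continuous in $\alpha$. They agree when $\alpha$ is finitely supported, which gives (a). Now $F(\alpha,\beta)$ is affine and continuous in each variable, and (b) follows from Sion's minimax theorem. ∎

From now on $A=U\times\Delta(I)$ and $B=V\times\Delta(J)$, with elements $(u,p')$ and $(v,q')$. Let $\mathcal A(p)$ be the set of means $\alpha$ on $A$ with $\int p'\,d\alpha=p$. Such a mean describes a random control together with the posterior that it induces. Define $\mathcal B(q)$ in the same way, and put
$$\operatorname{val}F(p,q)=\min_{\alpha\in\mathcal A(p)}\max_{\beta\in\mathcal B(q)}F(\alpha,\beta)=\max_{\beta\in\mathcal B(q)}\min_{\alpha\in\mathcal A(p)}F(\alpha,\beta).$$

**Lemma 3.3.** *Let $F(u,p';v,q')$ have the double limit property. Assume that it is convex in $p'$, concave in $q'$, and Lipschitz in $(p',q')$ uniformly in $(u,v)$.*

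(a) *The function $\operatorname{val}F$ is convex and lower semicontinuous in $p$. It is concave and upper semicontinuous in $q$.*

(b) *If $\operatorname{val}F(p,\cdot)\le z$, there is $\alpha\in\mathcal A(p)$ such that $F(\alpha;v,q')\le z\cdot q'$ for all $(v,q')\in B$.*

(c) *If an error $\varepsilon>0$ is allowed in (b), one can take $\alpha=\sum_u\mu(u)\delta_{(u,p^u)}\in\mathcal A(p)$ with $\mu$ finitely supported.*

*The statements symmetric to (b) and (c) hold for Player 2.*

*Proof.* The map $\alpha\mapsto\max_{\beta\in\mathcal B(q)}F(\alpha,\beta)$ is convex and lower semicontinuous on a compact set. The map $\alpha\mapsto\int p'\,d\alpha$ is affine and continuous. This gives the first half of (a), and the second half is symmetric.

For (b), apply Lemma 3.2(b) to $F-z\cdot q'$, with $\alpha\in\mathcal A(p)$ and $\beta$ ranging over all means on $B$. The max-min equals $\max_q\{\operatorname{val}F(p,q)-z\cdot q\}$, which is at most $0$.

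For (c), add the coordinates of $p'$ as finitely many extra columns of $F$. This preserves the double limit property. Lemma 3.2(c) then gives a finitely supported approximation of $\alpha$ whose barycentre is close to $p$. Correct the barycentre by (F3). Finally, merge the atoms that have the same $u$. By convexity this does not increase $F$. ∎

## 4 The dynamic programming principle

For $t_n\in\pi$, values at date $t_n$ refer to the partition $\{t_n<\dots<t_N\}$.

**Proposition 4.1.** *The game along $\pi$ has a value $W^\pi_e=\overline W^\pi_e=\underline W^\pi_e$, which is convex in $p$ and concave in $q$. Moreover $W_e^\pi(t_n,x,\cdot,\cdot)=\operatorname{val}F$, where*
$$F(u,p';v,q')=\sum_{e'}\rho_{ee'}(u,v)\,W^\pi_{e'}\big(t_{n+1},\xi^{e'}_{t_{n+1}-t_n}(x,u,v),p',q'\big).\tag{4.1}$$

*Proof.* We argue by backward induction. We include in the induction the following property and its analogue for Player 2.

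> (G) If $W_e^\pi(t_n,x,p,\cdot)\le z$ and $\varepsilon>0$, then Player 1 has a strategy for which $\mathcal J_e\le z\cdot q+\varepsilon$ for all $\tau$ and all $q\in\Delta(J)$.

At date $T$ there is nothing to prove. Assume the assertions at date $t_{n+1}$. Each term of (4.1) is the product of $\rho_{ee'}$ and a continuous function on $A\times B$. Hence Lemma 3.3 applies to $F$.

Let $\operatorname{val}F(p,\cdot)\le z$, and take $\mu$ and $(p^u)$ from Lemma 3.3(c). For each $v$, (F2) gives vectors $z^{uve'}$ such that
$$W^\pi_{e'}\big(t_{n+1},\xi^{e'}_{t_{n+1}-t_n}(x,u,v),p^u,\cdot\big)\le z^{uve'},\qquad \sum_{u,e'}\mu(u)\rho_{ee'}(u,v)\,z_j^{uve'}\le z_j+\varepsilon\quad(j\in J).$$
Let type $i$ play $u$ with probability $\mu(u)p^u_i/p_i$; types with $p_i=0$ play arbitrarily. After the announcement $(u,v,e')$, let Player 1 follow the strategy given by (G) for $(p^u,z^{uve'})$.

Suppose that $q=\delta_j$ and that Player 2 starts with $v$. The cost is the sum of the continuation costs $\mathcal J_{e'}$ at $(p^u,\delta_j)$, with weights $\mu(u)\rho_{ee'}(u,v)$. It is therefore at most $z_j+(1+|E|)\varepsilon$. The cost is linear in $q$ and in the law of $v$. So (G) holds with $\operatorname{val}F$ in place of $W_e^\pi$.

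By Lemma 3.3(a), $\operatorname{val}F(p,\cdot)$ is the infimum of its linear majorants. Hence $\overline W^\pi_e\le\operatorname{val}F$. Symmetrically, $\underline W^\pi_e\ge\operatorname{val}F$. Since $\underline W^\pi_e\le\overline W^\pi_e$, the induction is complete. ∎

## 5 Dual viscosity solutions

Let $w$ be regular. Fix $e$ and $(t,x)$, and omit $(t,x)$ from the notation. The value of a *stage of zero duration* is
$$\Psi_ew=\operatorname{val}F,\qquad\text{where }F(u,p';v,q')=w_e^{uv}(p',q').$$
The vectors of payoffs that the two players can guarantee form the sets
$$\mathcal C=\{(p,z)\in\Delta(I)\times\mathbf R^J:\ w_e(p,\cdot)\le z\},\qquad \mathcal D=\{(q,y)\in\Delta(J)\times\mathbf R^I:\ w_e(\cdot,q)\ge y\}.$$

We say that $(q,y)\in(0,\infty)^J\times\mathbf R^I$ *exposes* $(p,z)$ in $\mathcal C$ if $(p,z)$ is the only point $(p',z')\in\mathcal C$ with $z'\cdot q\le y\cdot p'$. In that case $z\cdot q=y\cdot p$, since otherwise $z$ could be increased. By (F1) we then have
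$$w_e(p,q)=z\cdot q=y\cdot p,\qquad w_e(p',q)>y\cdot p'\quad\text{for }p'\in\Delta(I)\setminus\{p\}.\tag{5.1}$$
Likewise, $(p,z)\in(0,\infty)^I\times\mathbf R^J$ *exposes* $(q,y)$ in $\mathcal D$ if $(q,y)$ is the only point $(q',y')\in\mathcal D$ with $y'\cdot p\ge z\cdot q'$.

For $c\ge0$, define the following sets of means on $U$ and on $V$:
$$\mathcal M^c(p,z)=\Big\{\mu:\ \int w_e^{uv}(p,q')\,\mu(du)\le z\cdot q'-c\,r_e(\mu,v)\ \text{ for all }(v,q')\in B\Big\},$$
$$\mathcal N^c(q,y)=\Big\{\nu:\ \int w_e^{uv}(p',q)\,\nu(dv)\ge y\cdot p'+c\,r_e(u,\nu)\ \text{ for all }(u,p')\in A\Big\}.$$
We write $\mathcal M=\mathcal M^0$ and $\mathcal M^+=\bigcup_{c>0}\mathcal M^c$, and similarly for $\mathcal N$. The sets $\mathcal M$ and $\mathcal N$ are compact and convex, and may be empty.

**Definition 5.1.** A regular family $w$ is a *dual supersolution* if the following hold for every $e$ and every $(t,x)\in[0,T)\times\mathbf R^d$.

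(i) $\Psi_ew\le w_e$.

(ii) Suppose that $(q,y)$ exposes $(p,z)$ in $\mathcal C$, that $\varphi$ is of class $C^1$, and that $w_e^*(\cdot,\cdot,y,q)-\varphi$ has a local maximum at $(t,x)$. Then for every $\nu\in\mathcal N^+(q,y)$ there is $\mu\in\mathcal M(p,z)$ with
$$\partial_t\varphi(t,x)+f_e(x,\mu,\nu)\cdot D\varphi(t,x)\ge0.$$

It is a *dual subsolution* if the following hold instead.

(i′) $\Psi_ew\ge w_e$.

(ii′) Suppose that $(p,z)$ exposes $(q,y)$ in $\mathcal D$, that $\varphi$ is of class $C^1$, and that $w_e^\#(\cdot,\cdot,p,z)-\varphi$ has a local minimum at $(t,x)$. Then for every $\mu\in\mathcal M^+(p,z)$ there is $\nu\in\mathcal N(q,y)$ with
$$\partial_t\varphi(t,x)+f_e(x,\mu,\nu)\cdot D\varphi(t,x)\le0.$$

A *dual solution* is both a dual supersolution and a dual subsolution.

**Remark 5.1.** Suppose that there is only one mode. Then (i) and (i′) follow from convexity and concavity, and the sets in (ii) and (ii′) contain all means. We recover the dual inequalities of [3, 4], tested only at exposed points.

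Let $W_e^-$ and $W_e^+$ be the lower and upper limits of $W_e^{\pi[t]}(t,x,p,q)$ over *all* partitions $\pi$ of $[0,1]$, as $|\pi|\to0$. They satisfy (3.1). Moreover $W^-_e$ is concave in $q$ and $W^+_e$ is convex in $p$.

Let $w_e^-$ be the convex envelope of $W_e^-$ in $p$. Let $w_e^+$ be the concave envelope of $W_e^+$ in $q$. The function $w_e^-$ is the infimum of the sums $\sum_l\lambda_lW^-_e(t,x,p_l,q)$ over the convex combinations $p=\sum_l\lambda_lp_l$. It is therefore concave in $q$, and by (F3) it satisfies (3.1). Thus $w^-$ is regular, and so is $w^+$. Both equal $G$ at time $T$.

The infima over $|\pi|\le\delta$ are continuous and increase to $W_e^-$ as $\delta\downarrow0$. By Dini's theorem, for partitions $\pi$ of $[t,T]$,
$$W_e^\pi(t,x,p,q)\ge W_e^-(t,x,p,q)-o(1)\ge w^-_e(t,x,p,q)-o(1)\quad\text{as }|\pi|\to0,\tag{5.2}$$
uniformly on compact subsets of $\{t<T\}$. A symmetric bound holds from above.

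**Proposition 5.1.** *The family $w^-$ is a dual supersolution, and $w^+$ is a dual subsolution.*

*Proof.* By exchanging the players, it suffices to treat $w=w^-$. Fix $e$ and $(\bar t,\bar x)$ with $\bar t<T$. Write $r=r_e$. When $(t,x)$ is omitted, it equals $(\bar t,\bar x)$.

*Step 1: condition (i).* Consider the first stage of a partition of $[\bar t,T]$. By (5.2), the function (4.1) is at least $w_e^{uv}(p',q')-o(1)$, uniformly on $A\times B$. Hence $W_e^-\ge\Psi_ew$. The right side is convex in $p$, so $w_e\ge\Psi_ew$.

*Step 2: approximate contact points.* Let $q,y,p,z,\varphi$ be as in (ii), and let $\nu\in\mathcal N^c(q,y)$ with $c>0$. We may assume that $\varphi(\bar t,\bar x)=0$. We may also assume that the maximum is strict on a compact neighbourhood $O$ of $(\bar t,\bar x)$ in $[0,T)\times\mathbf R^d$. By (5.1), the function
$$w_e(t,x,p',q)-y\cdot p'+\varphi(t,x)$$
is then nonnegative on $O\times\Delta(I)$, and it vanishes only at $(\bar t,\bar x,p)$.

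The function $W_e^-(\cdot,q)-y$ has the same minimum as its convex envelope, and it lies above that envelope. So (5.1) gives $W_e^-(p,q)=y\cdot p$. Choose partitions $\pi_n$ of $[\bar t,T]$ with $|\pi_n|\to0$ and $W_e^{\pi_n}(\bar t,\bar x,p,q)\to y\cdot p$. Let $(s_n,x_n,p_n)$ minimize
$$W_e^{\pi_n}(t,x,p',q)-y\cdot p'+\varphi(t,x)$$
over $(t,x)\in O$ with $t\in\pi_n$, and over $p'\in\Delta(I)$. Call the minimum $m_n$. By (5.2), $m_n\to0$ and $(s_n,x_n,p_n)\to(\bar t,\bar x,p)$.

By (F1) there is a bounded sequence of vectors $z_n\ge W_e^{\pi_n}(s_n,x_n,p_n,\cdot)$, with equality at $q$. Any limit point $z'$ satisfies $(p,z')\in\mathcal C$ and $z'\cdot q=y\cdot p$. Since $(p,z)$ is exposed, $z_n\to z$.

Let $s_n+h_n$ be the date following $s_n$ in $\pi_n$, and let $F_n$ be the function (4.1) at $(s_n,x_n)$. Lemma 3.3(b) gives $\alpha_n\in\mathcal A(p_n)$ with
$$F_n(\alpha_n;v,\cdot)\le z_n\qquad\text{for all }v.\tag{5.3}$$
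Let $\mu_n$ be the marginal of $\alpha_n$ on $U$. Put
$$R_n(u,p';v)=F_n(u,p';v,q)-y\cdot p'+\varphi\big(s_n+h_n,\xi^e_{h_n}(x_n,u,v)\big)-m_n.$$
This function has the double limit property. We have $z_n\cdot q-y\cdot p_n-m_n=-\varphi(s_n,x_n)$. Integrating first with respect to $\alpha_n$ and using (5.3), we get
$$R_n(\alpha_n;\nu)\le h_n\big(\partial_t\varphi(\bar t,\bar x)+f_e(\bar x,\mu_n,\nu)\cdot D\varphi(\bar t,\bar x)+o(1)\big).\tag{5.4}$$

*Step 3: lower bounds for $R_n$.* The error in (5.2) may be much larger than $h_n$. Near $p$ we therefore need a bound whose error is proportional to $r$. All terms $o(1)$ below are uniform in $(u,p',v)$.

Split the last three terms of $R_n$ with weights $1-r$ and $r$. Join the first part to the term $e'=e$ of $F_n$. For large $n$ the result is nonnegative, by the minimality of $m_n$. For what remains, use (2.1), (5.2) and the Lipschitz continuity in $p'$. This gives
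$$R_n\ge\sum_{e'\ne e}\rho_{ee'}\,w_{e'}(p,q)-r\,y\cdot p-\big(C|p'-p|+o(1)\big)\,r.$$
Since $w_e(p,q)=y\cdot p$, the first two terms equal $w_e^{uv}(p,q)-y\cdot p$. As $\nu\in\mathcal N^c(q,y)$, we obtain
$$R_n(u,p';\nu)\ge\big(c-C|p'-p|-o(1)\big)\,r(u,\nu).\tag{5.5}$$

Away from $p$ a cruder bound is enough. By (5.2),
$$R_n(u,p';\nu)\ge R(u,p')-o(1),\qquad\text{where } R(u,p')=\int w_e^{uv}(p',q)\,\nu(dv)-y\cdot p'.$$
We have $R\ge c\,r(u,\nu)$. By (3.2) we also have $R\ge w_e(p',q)-y\cdot p'-C\,r(u,\nu)$. Together these give
$$R(u,p')\ge\frac{c}{c+C}\big(w_e(p',q)-y\cdot p'\big).\tag{5.6}$$

By (5.1), (5.5) and (5.6), for each small $\delta>0$ there is $c_\delta>0$ such that, for large $n$,
$$R_n(u,p';\nu)\ge c_\delta\,\mathbf 1_{\{|p'-p|>\delta\}}\qquad\text{on }A.\tag{5.7}$$

*Step 4: passage to the limit.* Let $\alpha$ be a cluster point of $(\alpha_n)$, and let $\mu$ be its marginal on $U$. Integrate (5.7) with respect to $\alpha_n$ and compare with (5.4), using Lemma 3.2(a). Dividing by $h_n$ gives
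$$\partial_t\varphi(\bar t,\bar x)+f_e(\bar x,\mu,\nu)\cdot D\varphi(\bar t,\bar x)\ge0.$$
Without dividing, we get $\alpha(|p'-p|>\delta)=0$ for every $\delta>0$.

Finally, (5.2) and (5.3) give $\int w_e^{uv}(p',q')\,d\alpha\le z\cdot q'$ for all $(v,q')\in B$. By Lipschitz continuity we may replace $p'$ by $p$ in this integral. Thus $\mu\in\mathcal M(p,z)$. ∎

## 6 Existence of the limit value

The comparison principle rests on the following observation. Where a subsolution exceeds a supersolution the most, the excess makes the weak deterrence condition for one of them a strict condition for the other.

**Lemma 6.1 (comparison principle).** *Let $w^1$ be a dual supersolution and $w^2$ a dual subsolution. If $w^2\le w^1$ at time $T$, then $w^2\le w^1$ everywhere.*

*Proof.* Suppose not. Let $e$ be maximal among the modes in which the inequality fails. Then $w^2_{e'}\le w^1_{e'}$ for all $e'>e$. Write $r=r_e$. A subscript $1$ or $2$ on a set indicates whether it is built from $w^1$ or from $w^2$.

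*Step 1: doubling and perturbation.* By (3.1) and the terminal inequality, $w_e^2-w_e^1$ is bounded above. Let $\langle x\rangle=(1+|x|^2)^{1/2}$. Fix $\gamma,\delta,\theta>0$ such that $\delta\|f_e\|_\infty\le\gamma/2$ and
$$\sup\big\{w^2_e-w^1_e-\delta\langle x\rangle-\gamma(T-t)\big\}>2\theta.$$
From now on, constants may depend on $\gamma,\delta,\theta$ but not on $\varepsilon$. Put
$$\Phi(t,x,s,x')=\frac{|t-s|^2+|x-x'|^2}{2\varepsilon}+\delta\langle x\rangle+\gamma(T-t).$$
Let $\lambda=(a,b,a',b')\in(0,\infty)^I\times(0,\infty)^J\times\mathbf R^I\times\mathbf R^J$ with $|\lambda|<\varepsilon$. We maximize
$$\Theta=y\cdot(p+a)-z\cdot(q+b)+a'\cdot p+b'\cdot q-\Phi(t,x,s,x')$$
over $(t,x)$, $(s,x')$, $(p,z)\in\mathcal C_1(t,x)$ and $(q,y)\in\mathcal D_2(s,x')$. By (F1), the maximum over $y$ and $z$ equals $\Lambda-\Phi$, where
$$\Lambda=w_e^2(s,x',p+a,q)-w^1_e(t,x,p,q+b)+a'\cdot p+b'\cdot q.$$

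We have $\Lambda\le C+C(|t-s|+|x-x'|)+C\varepsilon|x|$. So for small $\varepsilon$ the maximum is attained, with $(x,x')$ in a bounded set that does not depend on $\varepsilon$. The maximum is a finite convex function of $\lambda$. We choose $\lambda$ to be one of its points of differentiability. Then all maximizers have the same $(p,z,q,y)$, because $(y,-z,p,q)$ is the gradient.

Fix a maximizer, and let $M$ be the value of $\Lambda$ there. For small $\varepsilon$ we have $M\ge\theta$. Comparison with the choice $(s,x')=(t,x)$ gives
$$|t-s|+|x-x'|\le C\varepsilon.$$
If $t$ or $s$ were equal to $T$, we would get $M\le C\varepsilon$. Hence $t,s<T$ for small $\varepsilon$.

Below, $w^1$ is evaluated at $(t,x)$ and $w^2$ at $(s,x')$. For all $(u,p')\in A$ and $(v,q')\in B$,
$$\begin{aligned}&(w^2)_e^{uv}(p'+a,q')-(w^1)_e^{uv}(p',q'+b)+a'\cdot p'+b'\cdot q'\\&\qquad\le\big(1-r(u,v)\big)M+C\varepsilon\,r(u,v)\le M-\tfrac\theta2\,r(u,v).\end{aligned}\tag{6.1}$$
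For the term $e'=e$ we used the maximality of $M$. For the other terms we used (2.1) and the choice of $e$.

*Step 2: exposed points and test functions.* Put $\tilde p=p+a$ and $\tilde q=q+b$. Define vectors $\tilde y$ and $\tilde z$ by their values on the simplices:
$$\tilde y\cdot p'=y\cdot(p'+a)+a'\cdot p'+b'\cdot q-M,\qquad \tilde z\cdot q'=z\cdot(q'+b)-a'\cdot p-b'\cdot q'+M.$$
When $(s,x',q,y)$ is frozen, the value of $\Theta$ at $(p',z')$ is $\tilde y\cdot p'-z'\cdot\tilde q+M-\Phi$. By the uniqueness in Step 1, $(\tilde q,\tilde y)$ exposes $(p,z)$ in $\mathcal C_1(t,x)$. Moreover,
$$(w^1_e)^*(\cdot,\cdot,\tilde y,\tilde q)-\Phi(\cdot,\cdot,s,x')\quad\text{has a maximum at }(t,x).$$
In the same way, $(\tilde p,\tilde z)$ exposes $(q,y)$ in $\mathcal D_2(s,x')$, and
$$(w^2_e)^\#(\cdot,\cdot,\tilde p,\tilde z)+\Phi(t,x,\cdot,\cdot)\quad\text{has a minimum at }(s,x').$$

*Step 3: two inclusions.* We claim that
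$$\mathcal N_2(q,y)\subset\mathcal N_1^{\theta/2}(\tilde q,\tilde y),\qquad\mathcal M_1(p,z)\subset\mathcal M_2^{\theta/2}(\tilde p,\tilde z).\tag{6.2}$$
Let $\nu\in\mathcal N_2(q,y)$. By homogeneity, $\int(w^2)_e^{uv}(p'+a,q)\,\nu(dv)\ge y\cdot(p'+a)$. Integrating (6.1) with $q'=q$, we obtain
$$\int(w^1)_e^{uv}(p',\tilde q)\,\nu(dv)\ge\tilde y\cdot p'+\tfrac\theta2\,r(u,\nu).$$
This is the first inclusion. The second follows in the same way from (6.1) with $p'=p$.

*Step 4: the sets $\mathcal M_1(p,z)$ and $\mathcal N_2(q,y)$ are nonempty.* By (i), (i′) and Lemma 3.3(b), there are $\alpha\in\mathcal A(p)$ and $\beta\in\mathcal B(q)$ such that
$$\int(w^1)_e^{uv}(p',\cdot)\,d\alpha\le z\ \text{ for all }v,\qquad\int(w^2)_e^{uv}(\cdot,q')\,d\beta\ge y\ \text{ for all }u.\tag{6.3}$$
Integrate (6.1) with respect to $\alpha$ and $\beta$. By Lemma 3.2(a) and (6.3), the integral of the left side is at least
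$$y\cdot\tilde p-z\cdot\tilde q+a'\cdot p+b'\cdot q=M.$$
Hence $r(\alpha,\beta)=0$, and so $\inf_vr(\alpha,v)=0$. Now (3.2) and (6.3) give
$$\int\big(w_e^1(p',\tilde q)-\tilde y\cdot p'\big)\,d\alpha\le z\cdot\tilde q-\tilde y\cdot p=0.$$
By (5.1), $\alpha(|p'-p|>\eta)=0$ for every $\eta>0$. So, by (6.3), the marginal of $\alpha$ on $U$ belongs to $\mathcal M_1(p,z)$. Symmetrically, the marginal of $\beta$ on $V$ belongs to $\mathcal N_2(q,y)$.

*Step 5: conclusion.* On $\mathcal M_1(p,z)\times\mathcal N_2(q,y)$, consider
$$L(\mu,\nu)=\frac{t-s}\varepsilon+f_e(x',\mu,\nu)\cdot\frac{x-x'}\varepsilon.$$
By (6.2), we may apply (ii) with the test function $\Phi(\cdot,\cdot,s,x')$ to every $\nu\in\mathcal N_2(q,y)$. This gives
$$\min_\nu\max_\mu L\ge\gamma-\delta\|f_e\|_\infty-C\frac{|x-x'|^2}{\varepsilon}\ge\frac\gamma2-C\varepsilon.$$
Likewise, (ii′) with the test function $-\Phi(t,x,\cdot,\cdot)$ gives $\max_\mu\min_\nu L\le0$. For small $\varepsilon$ this contradicts Lemma 3.2(b). ∎

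**Theorem 6.1 (existence and characterization of the limit value).** *Under the assumptions of Section 2, there is a unique dual solution $W$ with $W_e(T,\cdot)=G_e$ for all $e$. As the mesh of the partition $\pi$ of $[t,T]$ tends to zero,*
$$W_e^\pi(t,x,p,q)\longrightarrow W_e(t,x,p,q),$$
*uniformly in $t\in[0,T]$ and $(p,q)\in\Delta(I)\times\Delta(J)$, and locally uniformly in $x$.*

*Proof.* Proposition 5.1 and Lemma 6.1 give
$$W^+\le w^+\le w^-\le W^-\le W^+.$$
So these four families coincide and form a dual solution. It is unique by Lemma 6.1. For each $\eta>0$, (5.2) and its symmetric version give the stated uniformity on $\{t\le T-\eta\}$. For $t>T-\eta$, both $W_e^\pi$ and $W_e$ are within $C\eta$ of $G_e$. ∎

## 7 The case of an observed trajectory

We return to (1.1). Each $f_k$ is bounded, continuous, and Lipschitz in $x$ uniformly in $(u,v)$. Each $g_k$ is Lipschitz. A strategy now assigns a finitely supported probability to the type, the past controls and the past trajectory.

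Assume (H1). For each $(u,v)$, the relation $(u,v)\in Z_{kl}$ is an equivalence relation between the scenarios $k$ and $l$. Take as modes the nonempty sets $S\subset K$, ordered by reverse inclusion, with $K_S=S$. Put $\rho_{SS'}(u,v)=1$ if $S'$ is a class of this relation in $S$, and $\rho_{SS'}(u,v)=0$ otherwise. Put $f_S=f_k$ for some fixed $k\in S$.

**Theorem 7.1.** *Assume (H1) and (H2). The game with observed trajectory has a value along every partition. As the mesh tends to zero, this value converges locally uniformly to $W_K$, where $(W_S)$ is the unique dual solution with terminal data $(G_S)$.*

*Proof.* Each $\rho_{SS'}$ is a polynomial in the indicators of the sets $Z_{kl}$. It therefore has the double limit property.

Consider a stage with controls $(u,v)$. Equivalent scenarios produce the same arc, by uniqueness for the differential equation. Inequivalent scenarios produce arcs with different initial velocities. So observing the arc amounts to observing the new mode $S'$, and the arc follows $f_{S'}$. The game is thus the one of Section 2, and Proposition 4.1 and Theorem 6.1 apply. ∎

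**Lemma 7.1.** *Assume (H1). Let $U$ and $V$ be compact subsets of Euclidean spaces. If each $f_k(0,\cdot,\cdot)$ is real analytic near $U\times V$, then (H2) holds.*

*Proof.* Let $\psi=f_k(0,\cdot,\cdot)-f_l(0,\cdot,\cdot)$. The iterated limits of $\mathbf 1_{Z_{kl}}(u_m,v_n)$ can only be $0$ or $1$. By symmetry, it suffices to assume that $\lim_m\lim_n$ equals $1$ and to prove the same for the other limit.

Pass to subsequences converging to $\bar u$ and $\bar v$. Extend $\psi$ holomorphically to a product $P\times P'$ of polydiscs around $(\bar u,\bar v)$. After dropping finitely many terms, each $u_m$ lies in $P$ and satisfies $\psi(u_m,v_n)=0$ for all large $n$. Put
$$Y_m=\{v\in P':\ \psi(u_1,v)=\dots=\psi(u_m,v)=0\}.$$
A decreasing sequence of complex analytic sets is stationary on every compact set [7]. So there is $m_0$ such that $Y_{m_0}=\bigcap_mY_m$ near $\bar v$. For large $n$ we have $v_n\in Y_{m_0}$, and hence $\psi(u_m,v_n)=0$ for every $m$. ∎

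**Corollary 7.1.** *Let $U$ and $V$ be finite, and let each $f_k(\cdot,u,v)$ be real analytic. Do not assume (H1). Define $(W_S)$ from the sets*
$$Z_{kl}=\{(u,v):f_k(\cdot,u,v)\equiv f_l(\cdot,u,v)\}.$$
*Along any sequence of partitions of $[t,T]$ with mesh tending to zero, the values of the game with observed trajectory converge to $W_K(t,x,p,q)$ for Lebesgue-almost every $x$.*

*Proof.* If $(u,v)\notin Z_{kl}$, the fields $f_k(\cdot,u,v)$ and $f_l(\cdot,u,v)$ agree only on a null set. Let $Y$ be the union of these null sets. For a given partition, the positions at its dates are the images of $x$ under finitely many bi-Lipschitz maps. So for almost every $x$, no play along any of the given partitions is in $Y$ at a date. For such $x$ the proof of Theorem 7.1 applies. ∎

We now give three examples. In all of them $I$ and $J$ are singletons, and $k=(k_1,k_2)$ is uniform on $\{-1,1\}^2$. Besides $u$ and $v$, the players choose bets $u',v'\in\{-1,1\}$. Running costs are turned into linear terminal costs by adding coordinates such as $\int u'\,ds$. These coordinates start at $0$ and carry no information on $k$.

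**Example 7.1 (the limit is not the value in relaxed controls).** Let $u,v\in\{0,1\}$, and take
$$\dot X^1=k_1uv,\qquad\dot X^2=k_2(1-u)v,\qquad\text{running cost }\ u-k_1u'+k_2v'.$$
By scaling, the limit of the remaining cost, conditionally on the mode, is a constant rate times $T-t$.

- If both $k_1$ and $k_2$ are known, the rate is $0$.
- If only $k_2$ is known, the rate is $1$. Player 1 guarantees it with $u=0$, and Player 2 with $v=0$, $v'=k_2$.
- If only $k_1$ is known, the rate is $0$. Player 1 guarantees it with $u=0$, $u'=k_1$. Player 2 guarantees it up to one stage by playing $v=1$ and betting $k_2$ once it is known.

Let $c$ be the rate when nothing is known. We apply Definition 5.1 with $\varphi=-W_K$. The set $\mathcal M$ is given by $\mu(u=0)\le c$, and
$$\partial_t\varphi+f_K\cdot D\varphi=c-\mu(u=1).$$
Any control with $v=0$ belongs to $\mathcal N^+$, so (ii) gives $c\ge1/2$. If $c>1/2$, the uniform $\mu$ belongs to $\mathcal M^+$ and violates (ii′). Hence the limit value on $[0,T]$ is $T/2$.

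If the trajectory is hidden, as in [3], the value is $0$. Suppose instead that it is observed but that relaxed controls are allowed. Player 1 can then put weight $\varepsilon$ on $u=1$, so that $k_1$ and $k_2$ can only be revealed together. He thereby guarantees $\varepsilon T$ for every $\varepsilon>0$.

**Example 7.2 ((H2) cannot be dropped).** Let $u,v\in[0,1]$. Let $\chi\ge0$ be a $C^\infty$ function that is positive exactly on $(0,\infty)$. Take
$$\dot X^1=k_1u,\qquad\dot X^2=k_2\,v\,\chi(u-v),\qquad\text{running cost }\ -k_1u'+k_2v'.$$
The dynamics is smooth and satisfies (H1).

Given $\sigma$, Player 2 can choose at each date some $v>0$ smaller than every positive $u$ that $\sigma$ may use at that date. Then $k_1$ and $k_2$ are revealed together, so $\overline W^\pi\ge0$.

Given $\tau$, Player 1 can start with some $u>0$ smaller than every positive $v$ that $\tau$ may use at the first date. He plays $u=0$ afterwards. Then only $k_1$ is revealed, so on $[0,T]$ we have $\underline W^\pi\le-T+|\pi|$. There is no limit value.

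**Example 7.3 ((H1) cannot be dropped).** Let $u\in\{0,1,2\}$ and $T=1$. Take $X^1_0=-1/2$ and
$$\dot X^1=\mathbf 1_{\{u=1\}},\qquad\dot X^2=k_2\sin(X^1)\,\mathbf 1_{\{u=2\}},\qquad\text{running cost }\ 2k_2v'-\mathbf 1_{\{u=2\}}.$$
Use the uniform partition of $[0,1]$ with $N$ stages. If $N$ is even, Player 1 can reach $X^1=0$ and then play $u=2$ without revealing anything. The value is at most $-1/2$. If $N$ is odd, the first use of $u=2$ reveals $k_2$, and the value is at least $-1/N$. So the values do not converge. This also shows that Corollary 7.1 cannot hold for every $x$.

## 8 The case of absorbing games

Let $K_e=K=I\times J$ for all $e$. Then $\rho$ is a transition probability on $E$ that does not depend on the types and never returns to a state it has left. Assume that $\rho$ is continuous. Let $\ell_e^{ij}:U\times V\to\mathbf R$ be continuous stage costs, and put
$$\ell_e(p,q,\mu,\nu)=\sum_{i,j}p_iq_j\iint\ell_e^{ij}(u,v)\,\mu(du)\,\nu(dv).$$
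These data define a stochastic game with incomplete information on both sides, in which states and actions are observed. Absorbing games are a special case. The objects of Section 5 make sense for a family $\omega=(\omega_e)$ of functions of $(p,q)$ alone, and means may now be read as Borel probabilities.

**Theorem 8.1.** *The $n$-stage values and the $\lambda$-discounted values of this game converge uniformly to the same limit $\omega$, as $n\to\infty$ and $\lambda\to0$. This limit is the only family of Lipschitz functions, convex in $p$ and concave in $q$, such that the following hold for every $e$.*

(a) $\Psi_e\omega=\omega_e$.

(b) *If $(q,y)$ exposes $(p,z)$ in $\mathcal C$, then for every $\nu\in\mathcal N^+(q,y)$ there is $\mu\in\mathcal M(p,z)$ with $\ell_e(p,q,\mu,\nu)\le\omega_e(p,q)$.*

(c) *If $(p,z)$ exposes $(q,y)$ in $\mathcal D$, then for every $\mu\in\mathcal M^+(p,z)$ there is $\nu\in\mathcal N(q,y)$ with $\ell_e(p,q,\mu,\nu)\ge\omega_e(p,q)$.*

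*Proof.* Take $T=1$, $x\in\mathbf R^{I\times J}$, $f_e=(\ell_e^{ij})_{i,j}$ and $g_{ij}(x)=x_{ij}$. The weights of the stages define a partition $\pi$ of $[0,1]$. In the discounted case we merge a tail of total weight at most $\lambda$ into one last interval.

The convention of Section 2 charges a stage according to the new mode instead of the old one. This affects at most $|E|$ stages. The restriction to finitely supported strategies does not change the value: the data are continuous and the horizon is finite, so actions can be rounded to finite nets. Hence the value of the stochastic game is $W^\pi_e(0,0,p,q)+O(|\pi|)$. Theorem 6.1 gives convergence to $\omega_e=W_e(0,0,\cdot,\cdot)$. By rescaling time,
$$W_e(t,x,p,q)=\sum_{i,j}p_iq_jx_{ij}+(1-t)\,\omega_e(p,q).\tag{8.1}$$

It remains to show that a family of the form (8.1) is a dual solution exactly when $\omega$ satisfies (a)–(c). Adding a bilinear form to all $\omega_e$, or multiplying them by $1-t>0$, commutes with $\Psi_e$. After the corresponding change of $y$ and $z$, these operations also preserve exposed points and the sets $\mathcal M,\mathcal N,\mathcal M^+,\mathcal N^+$.

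At an exposed point, $W_e^*(\cdot,\cdot,y,q)$ is a maximum of affine functions of $(t,x)$ with the unique maximizer $p$. So it is differentiable there, with
$$\partial_tW_e^*=\omega_e(p,q),\qquad\partial_{x_{ij}}W_e^*=-p_iq_j.$$
A $C^1$ test function with these derivatives therefore exists. Every test function has these derivatives, except that at $t=0$ its time derivative may be larger, which preserves the inequality in (ii). Thus (ii) is equivalent to (b). Symmetrically, (ii′) is equivalent to (c). ∎

**Example 8.1 (Sorin's Big Match [18]).** Let $I$ be a singleton and $J=\{1,2\}$. Player 1 chooses $L$ or $R$, and Player 2 continues or stops. If he continues, the stage cost is $0$ under $L$ and $\mathbf 1_{\{j=2\}}$ under $R$. If he stops, the cost is frozen at $\mathbf 1_{\{j=1\}}$ under $L$ and at $0$ under $R$. We check that the limit value before stopping is the concave Lipschitz function
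$$\omega(q)=q_2\big(1-\exp(-q_1/q_2)\big),$$
which vanishes at both vertices.

Condition (a) holds, since Player 1 can play $R$ and Player 2 can continue. At an interior point $q$ we have $z=D\omega(q)$, so $\mathcal M$ is given by $\mu(L)\le z_1=\exp(-q_1/q_2)$. The set $\mathcal N^+$ contains only "continue", which also belongs to $\mathcal N$. Conditions (b) and (c) thus follow from the identity $\omega(q)=q_2(1-z_1)$. At the vertices, (c) holds because the costs are nonnegative. Theorem 8.1 therefore gives back Sorin's formula.

**Remark 8.1.** Our method gives no rate of convergence. It also leaves open the game (1.1) with a continuum of controls when the sets $Z_{kl}$ vary with the state. Example 7.3 shows that some further assumption will be needed there.

## References

[1] R. J. Aumann, M. Maschler, *Repeated Games with Incomplete Information*, MIT Press, 1995.

[2] R. Buckdahn, J. Li, M. Quincampoix, Value function of differential games without Isaacs conditions. An approach with nonanticipative mixed strategies, *Internat. J. Game Theory* 42 (2013).

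[3] R. Buckdahn, M. Quincampoix, C. Rainer, Y. Xu, Differential games with asymmetric information and without Isaacs' condition, arXiv:1407.4368.

[4] P. Cardaliaguet, Differential games with asymmetric information, *SIAM J. Control Optim.* 46 (2007).

[5] P. Cardaliaguet, R. Laraki, S. Sorin, A continuous time approach for the asymptotic value in two-person zero-sum repeated games, *SIAM J. Control Optim.* 50 (2012).

[6] P. Cardaliaguet, C. Rainer, D. Rosenberg, N. Vieille, Markov games with frequent actions and incomplete information, arXiv:1307.3365.

[7] E. M. Chirka, *Complex Analytic Sets*, Kluwer, 1989.

[8] B. De Meyer, Repeated games, duality and the central limit theorem, *Math. Oper. Res.* 21 (1996).

[9] F. Gensbittel, Continuous-time Markov games with asymmetric information, arXiv:1802.08536.

[10] A. Grothendieck, Critères de compacité dans les espaces fonctionnels généraux, *Amer. J. Math.* 74 (1952).

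[11] E. Kohlberg, Repeated games with absorbing states, *Ann. Statist.* 2 (1974).

[12] E. Kohlberg, S. Zamir, Repeated games of incomplete information: the symmetric case, *Ann. Statist.* 2 (1974).

[13] R. Laraki, Variational inequalities, system of functional equations, and incomplete information repeated games, *SIAM J. Control Optim.* 40 (2001).

[14] J.-F. Mertens, S. Zamir, The value of two-person zero-sum repeated games with lack of information on both sides, *Internat. J. Game Theory* 1 (1971).

[15] M. Oliu-Barton, Differential games with asymmetric and correlated information, *Dyn. Games Appl.* 5 (2015).

[16] D. Rosenberg, Zero sum absorbing games with incomplete information on one side: asymptotic analysis, *SIAM J. Control Optim.* 39 (2000).

[17] D. Rosenberg, S. Sorin, An operator approach to zero-sum repeated games, *Israel J. Math.* 121 (2001).

[18] S. Sorin, "Big Match" with lack of information on one side (Part I), *Internat. J. Game Theory* 13 (1984).

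[19] S. Sorin, Limit value of dynamic zero-sum games with vanishing stage duration, arXiv:1603.09089.

[20] X. Wu, A differential game with symmetric incomplete information on probabilistic initial condition and with signal revelation, arXiv:2512.24640.

[21] N. J. Young, On Pták's double-limit theorems, *Proc. Edinburgh Math. Soc.* 17 (1971).

[22] B. Ziliotto, Mertens conjectures in absorbing games with incomplete information, arXiv:2106.09405.
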